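# Long-Run Moral Hazard with Heterogeneous Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the repeated moral hazard problem, in the limit as the discount factor $\delta$ tends to one, when principal and agent disagree about how actions affect output. There are finitely many states and finitely many implementable actions, and the parties can commit. Beliefs are commonly known, are not updated, and are bounded away from zero. The agent's utility of positive wages is unbounded below and grows more slowly than any power.

Uniformly in the principal's beliefs, second-best profit approaches the value of a risk-sharing problem with observable actions. In that problem the agent's belief is replaced by a projection of the principal's belief on a cone generated by his deviations. His effort cost is replaced by the value of a linear program, and his promised utility is capped if his utility is bounded above. With fixed beliefs, patience fails to restore efficiency exactly when the parties disagree and each of the principal's beliefs lies in the corresponding cone. With disagreement of order $\sqrt{1-\delta}$, we obtain a formula for profit, the wage process of every asymptotically optimal contract, and a necessary and sufficient condition for efficiency.

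## 1 Introduction

From Holmström (1979) and Grossman and Hart (1983) onward, the cost of moral hazard has been understood as a cost of risk. An agent who must be motivated cannot be fully insured. A second classical lesson is that this cost belongs to the short run. In a long relationship rewards can be spread over many periods, and patient parties come close to the first best (Rubinstein and Yaari 1983; Radner 1985; Fudenberg, Holmström and Milgrom 1990). Both lessons were drawn under common beliefs.

Dumav, Khan and Rigotti (2021) revisit the first lesson when each action carries two output distributions, one for each party. They ask whether hidden actions still preclude efficiency, and how wages respond to disagreement. Their answers concern one period and two actions, and they leave general numbers of actions and states as an open problem. We take up their questions for long relationships. Does patience still restore efficiency? Which differences in beliefs are reflected in wages?

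We repeat their model indefinitely, with any finite numbers of states and implementable actions. The principal commits to history-dependent actions and wages. Beliefs have full support and are not updated, and no likelihood ratio ranking is imposed. The agent's utility belongs to a class that includes constant relative risk aversion of one or more.

Our main result is that, between patient parties, moral hazard amounts to a change in the agent's beliefs and costs. Parties who disagree want to bet, but they can only use bets that the agent will not manipulate. Each action therefore has a cone of beliefs that the principal could hold without finding any such bet worthwhile. We project her belief on this cone and assign the projection to the agent. We also adjust his effort cost for the gap in the valuation of his incentive pay. Proposition 1 shows that the resulting risk-sharing problem, which has no incentive constraints, has asymptotically the same value as the second best. The approximation is uniform over beliefs of the principal that are bounded away from zero.

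For fixed beliefs there are two cases (Proposition 2). If one of the principal's beliefs lies outside its cone, her expected wage bill vanishes in the limit, as it does in the first best. If all of them lie inside, she earns the common-belief first-best profit with adjusted effort costs. Unless the parties agree, moral hazard then has a cost that no amount of patience removes.

A fixed disagreement is eventually contradicted by the data, so we also study disagreement of order $\sqrt{1-\delta}$. Neither party can then be refuted with certainty over the horizon that matters for payoffs. Profit converges to the value of a one-dimensional control problem, and every asymptotically optimal contract obeys the Borch rule for the projected beliefs (Proposition 3). Efficiency survives if and only if the first best can do without the actions whose first-best bets are manipulable (Proposition 4). With two ranked actions and utility bounded above, an agent who is more optimistic than the principal about both actions causes a permanent loss.

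The closest related papers are Dumav, Khan and Rigotti (2021) and de la Rosa (2011). The latter separates an incentive effect of overconfidence from a wager effect in a static model. Our adjusted cost and projected belief are long-run counterparts of these effects. Dynamic contracts under disagreement have been solved in particular environments with learning by Adrian and Westerfield (2009) and Fahn and Klein (2023), and under ambiguity by Dumav (2021). Mastrolia and Possamaï (2018) show that disjoint beliefs about volatility let the principal reach her highest conceivable payoff, which parallels our first case. That incentive constraints limit speculation is a theme of Morris (1994) and Eliaz and Spiegler (2007). Under common beliefs, Sugaya and Wolitzky (2025) study how fast efficiency is approached. We know of no earlier general characterization of the patient limit under disagreement.

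Our methods also have antecedents. We use promised utilities as in Spear and Srivastava (1987), and a martingale of multipliers as in Rogerson (1985) and Marcet and Marimon (2019). The linear program is of the kind introduced by Fudenberg and Levine (1994). The projection is analogous to the one that removes cone constraints in portfolio choice (Cvitanić and Karatzas 1992). The lower bound uses quadratic test functions, as in Barles and Souganidis (1991) and Sadzik and Stacchetti (2015). The upper bound smooths a supersolution, as in Krylov (2000).

To summarize, patience removes the risk premium on incentive pay. It leaves in place both the disagreement about what that pay is worth and the restriction that hidden actions put on betting.

## 2 Model

There are $S$ states, with outputs $y_1<\dots<y_S$, and a finite set $\mathbf A$ of actions. Action $a$ costs the agent $c(a)\ge0$, and some action $a_0$ has $c(a_0)=0$. The principal believes that $a$ generates the distribution $p(a)\in\Delta(S)$, and the agent believes that it generates $q(a)\in\Delta(S)$. These beliefs are common knowledge and are the same after every history.

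Each period $t=0,1,\dots$ starts with a public lottery that has finitely many outcomes. An action $a_t$ is then recommended, the agent acts privately, the state $s_t$ is observed, and a wage $w_t>0$ is paid and consumed. A *contract* specifies lotteries, recommendations and wages as functions of the public history. Its wages must lie in a compact subset of $(0,\infty)$, which may depend on the contract. Both parties commit to it. Their payoffs, each computed with the party's own beliefs, are

$$E^P\,(1-\delta)\sum_t\delta^t(y_{s_t}-w_t)\qquad\text{and}\qquad E^A\,(1-\delta)\sum_t\delta^t\big(u(w_t)-c(a_t)\big).$$

The utility schedules that induce $a$ in a single period form the polyhedron

$$I(a)=\{x\in\mathbf R^S:(q(a)-q(b))\cdot x\ge c(a)-c(b)\ \text{ for all } b\in\mathbf A\}.$$

The following assumptions hold throughout.

**Assumption A.** The function $u:(0,\infty)\to\mathbf R$ is continuously differentiable, strictly increasing and strictly concave. It tends to $-\infty$ as $w\to0$, and $u(w)/w^\theta\to0$ as $w\to\infty$ for every $\theta>0$.

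**Assumption B.** Every $q(a)$ has full support. For a fixed $\kappa>0$, the principal's beliefs belong to $\mathcal P_\kappa=\{p:p_s(a)\ge\kappa\text{ for all }s,a\}$.

**Assumption C.** Every action is implementable, that is, $I(a)\neq\emptyset$.

An action that violates Assumption C is never a best reply, so deleting it does not affect the second best.

Let $u_\infty=\sup u$, normalized to $0$ when it is finite. Put $J=(-\infty,u_\infty)$ and $h=u^{-1}$ on $J$. The agent's reservation utility is $\bar u\in J$. Only $\delta$ and $p$ vary in what follows.

## 3 Symmetric Information

When actions are observable, the principal faces only individual rationality. We write $V^{FB}_\delta(p)$ for her value. The rule of Borch (1962) makes $1/u'(w_t)$ proportional to the cumulated likelihood ratio of the two beliefs. With patient parties and small disagreement, this ratio resembles an exponential martingale. That suggests the problem below, which will describe the limits of both the first and the second best.

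For $\lambda\ge0$ let $u^*(\lambda)=\sup_{w>0}\{\lambda u(w)-w\}$. By Assumption A, $u'$ decreases from $\infty$ to $0$. The function $u^*$ is continuous and strictly convex, with $u^*(0)=0$ and $u^*(\lambda)/\lambda\downarrow-\infty$ as $\lambda\downarrow0$. Also $|u^*(\lambda)|\le C_\theta(1+\lambda^{1+\theta})$ for every $\theta>0$.

**Definition 1.** Given revenues $Y_a$, costs $k_a$ and volatilities $\sigma_a\in[0,\infty)$, let $\Phi_a(\lambda)=Y_a-\lambda k_a+u^*(\lambda)$ and

$$\mathcal G(\lambda)=\sup E\int_0^\infty e^{-t}\,\Phi_{a_t}(\lambda Z_t)\,dt,\qquad dZ_t=\sigma_{a_t}Z_t\,dB_t,\quad Z_0=1.$$

The supremum is over progressively measurable $\mathbf A$-valued controls on filtered spaces carrying a Brownian motion $B$. Set

$$\mathcal L(Y,k,\sigma)=\inf_{\lambda\ge0}\{\mathcal G(\lambda)-\lambda\bar u\}.\tag{3.1}$$

We use one smoothing device repeatedly. Fix $\theta\in(0,1)$ with $\theta(1+\theta)\sigma_a^2\le\frac12$ for all the volatilities under consideration, and let $\psi(\lambda)=1+\lambda^{1+\theta}$. Then

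$$\tfrac12\sigma_a^2\lambda^2\psi''\le\tfrac14\psi\qquad\text{and}\qquad EZ_t^{1+\theta}\le e^{t/4}.\tag{3.2}$$

Call $f$ *moderate* if it is continuous on $[0,\infty)$ and $f/\psi\to0$ at infinity. For such $f$, uniform continuity on compact sets gives

$$\sup_\lambda|f(\lambda e^x)-f(\lambda)|/\psi(\lambda)\to0\quad\text{as }x\to0.\tag{3.3}$$

Let $f^\eta(\lambda)=\int f(\lambda e^x)m_\eta(x)\,dx$, where $m_\eta$ is a smooth density supported in $[-\eta,\eta]$. Smoothing preserves convexity and inequalities. It commutes with $\lambda^2\,d^2/d\lambda^2$, since that operator has constant coefficients in $\log\lambda$. Differentiating the kernel gives $|\lambda^j(f^\eta)^{(j)}|\le C_\eta\psi$ for $j\le3$, and (3.3) gives $\sup|f^\eta-f|/\psi\to0$.

**Observation 3.1.** *(1) The function $\mathcal G$ is convex and moderate. For every $a$, as measures on $(0,\infty)$,*

$$\mathcal G\ge\Phi_a+\tfrac12\sigma_a^2\lambda^2\mathcal G''.\tag{3.4}$$

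*(2) Let $\bar{\mathcal G}$ correspond to volatilities $\bar\sigma_a\ge\sigma_a$. Then $\bar{\mathcal G}(\lambda)$ exceeds the payoff of any control under $\sigma$ by at least*

$$E\int_0^\infty e^{-t}\,\Gamma(\lambda Z_t,v_t)\,dt,\qquad v_t=\int_0^t(\bar\sigma_{a_\tau}^2-\sigma_{a_\tau}^2)\,d\tau,\tag{3.5}$$

*where $\Gamma(\lambda,v)=Eu^*(\lambda e^{\sqrt vN-v/2})-u^*(\lambda)\ge0$ and $N$ is standard normal.*

*(3) If $k_{a_0}\le0$, the infimum in (3.1) is attained, and only at positive $\lambda$.*

*Proof.* (1) By (3.2), the payoff of each control is convex and continuous in $\lambda$, with absolute value at most $C(1+\lambda^{1+\theta/2})$. Their supremum is finite, convex and lower semicontinuous. It is therefore continuous and moderate.

By continuity, countably many controls suffice to come within $\varepsilon$ of $\mathcal G$ at every $\lambda$. Use $a$ until time $t$ and then continue with one of these. Letting $\varepsilon\to0$ gives

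$$\mathcal G(\lambda)\ge E\Big[\int_0^te^{-\tau}\Phi_a(\lambda Z_\tau)\,d\tau+e^{-t}\mathcal G(\lambda Z_t)\Big],\tag{3.6}$$

where $Z$ has constant volatility $\sigma_a$. The same inequality holds for $\mathcal G^\eta$ and $\Phi_a^\eta$. Apply Itô's formula to it, divide by $t$, and let $t\to0$ and then $\eta\to0$. This gives (3.4).

(2) Adjoin an independent Brownian motion $B'$, and let $Z'$ be the stochastic exponential of $\int(\bar\sigma_{a_t}^2-\sigma_{a_t}^2)^{1/2}dB'_t$. By Lévy's characterization, $ZZ'$ is the state process of the same control under $\bar\sigma$. Given $B$ and the control, $Z'_t$ is lognormal with mean one and log-variance $v_t$. The two payoffs therefore differ by (3.5).

(3) The constant control $a_0$ gives $\mathcal G(\lambda)\ge Y_{a_0}+\lambda u(w)-w$ for every $w$. Taking $u(w)>\bar u$ shows that the infimum is attained. Next apply (2) with every $\bar\sigma_a$ equal to $\max_b\sigma_b$. For a geometric Brownian motion $\bar Z$,

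$$\mathcal G(\lambda)-\mathcal G(0)\le\lambda\max_a|k_a|+E\int_0^\infty e^{-t}u^*(\lambda\bar Z_t)\,dt.$$

By monotone convergence, the right side divided by $\lambda$ tends to $-\infty$ as $\lambda\downarrow0$. Hence $0$ is not a minimizer. ∎

## 4 Moral Hazard with Asymmetric Information

Now let actions be hidden. The second-best value $V_\delta(p)$ is the supremum of profit over individually rational contracts under which obedience is optimal for the agent.

Let $U_t\in J$ be the agent's continuation utility at the start of period $t$. After that period's lottery, let $X_t\in\mathbf R^S$ list the values of $(1-\delta)u(w_t)+\delta U_{t+1}$ in the $S$ states. Payoffs are bounded and beliefs have full support. By the one-shot deviation principle, a contract is incentive compatible if and only if

$$X_t/(1-\delta)\in I(a_t)\quad\text{after every history.}\tag{IC}$$

### 4.1 Two Actions and Two States

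We first describe the simplest case, as a guide to the general results. Let $\mathbf A=\{L,H\}$, with $c(L)=0$ and $c(H)=c>0$. Write $p_a$ and $q_a$ for the probabilities of high output, and suppose $q_L<q_H$.

If $p_H<q_H$, the parties want the agent to bet on success while he works. A larger bet only strengthens his incentives. If $p_L>q_L$, he can likewise bet on failure while he takes the low action. In either case incentive compatibility puts no limit on the stakes.

Suppose instead that $p_L\le q_L<q_H\le p_H$. Every mutually attractive bet now pushes the agent away from the recommended action. To induce $H$, the contract must reward success with at least $(1-\delta)c/(q_H-q_L)$ units of utility. The risk in this reward becomes negligible as $\delta\to1$. But the principal expects to pay it more often than the agent expects to receive it, and this discrepancy recurs every period. Proposition 2 will show that her limit profit is the common-belief first best with costs

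$$\hat c(H)=c\,\frac{p_H-q_L}{q_H-q_L},\qquad\hat c(L)=-\,c\,\frac{q_L-p_L}{q_H-q_L}.$$

The incremental cost of effort is thus multiplied by $(p_H-p_L)/(q_H-q_L)$, the ratio of its two perceived effects.

### 4.2 Arbitrary Numbers of Actions and States

**Definition 2.** The *cone of action* $a$ is

$$K(a)=\Big\{q(a)+\sum_b\mu_b\big(q(a)-q(b)\big):\mu\ge0\Big\}.$$

Measure the distance of a vector $r$ from $p(a)$ by $\big(\sum_s(r_s-p_s(a))^2/p_s(a)\big)^{1/2}$. The *usable disagreement* $d(a)$ is the distance from $p(a)$ to $K(a)$. The *projected belief* $r(a)$ is the point of $K(a)\cap\Delta(S)$ nearest to $p(a)$. The *adjusted cost* is

$$\hat c(a)=c(a)+\min_{x\in I(a)}\big(r(a)-q(a)\big)\cdot x.\tag{4.1}$$

We have $p(a)\in K(a)$ exactly when $q(a)$ is a mixture of $p(a)$ and the distributions $q(b)$, with positive weight on $p(a)$. From the principal's viewpoint, such an agent underestimates how much $a$ differs from his other actions.

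**Observation 4.1.** *(1) Some finite subset of $I(a)$, independent of $p$, always contains a minimizer in (4.1). In particular, $\hat c$ is bounded uniformly in $p$.*

*(2) Let $r^\circ$ be the point of $K(a)$ nearest to $p(a)$, and put $z_s=r^\circ_s/p_s(a)-1$. Then $(q(a)-q(b))\cdot z\ge0$ for all $b$, and*

$$p(a)\cdot z=0,\qquad q(a)\cdot z=r^\circ\cdot z=\sum_sp_s(a)z_s^2=d(a)^2\le1/\kappa.$$

*Moreover $|z_s|\le d(a)/\sqrt\kappa$, and $r^\circ=r(a)$ whenever $d(a)<\sqrt\kappa$.*

*Proof.* (1) Since $r(a)\in K(a)$, the objective is bounded below on $I(a)$ by $\sum_b\mu_b(c(a)-c(b))$ for some $\mu\ge0$. Its minimizers therefore form a nonempty face of $I(a)$. Choose one point from each of the finitely many faces.

(2) Small moves from $r^\circ$ in the directions $q(a)-q(b)$ and $\pm(r^\circ-q(a))$ stay in $K(a)$. The first-order conditions give $(q(a)-q(b))\cdot z\ge0$ and $(r^\circ-q(a))\cdot z=0$. The coordinates of $r^\circ$ sum to one, so $p(a)\cdot z=0$ and $r^\circ\cdot z=\sum_sp_s(a)z_s^2=d(a)^2$. The bounds follow from $q(a)\in K(a)$ and $p_s(a)\ge\kappa$. If $d(a)<\sqrt\kappa$, then $|z_s|<1$, so $r^\circ$ is a probability vector. ∎

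**Definition 3.** In the *auxiliary problem*, actions are observable and the agent has beliefs $r$ and costs $\hat c$. The principal chooses a contract and a bounded process of promises $U_t\in J$, subject to $U_0\ge\bar u$ and

$$U_t\le E_t\big[r(a_t)\cdot X_t-(1-\delta)\hat c(a_t)\big].\tag{4.2}$$

Here $E_t$ averages over the period's lottery, and $X_t$ is formed from wages and promises as before. The supremum of her profit is $W_\delta(p)$.

The restriction $U_t\in J$ caps promises when $u$ is bounded above. If $u_\infty=\infty$ or $\hat c\ge0$, continuation utilities computed with $(r,\hat c)$ satisfy it automatically. In those cases $W_\delta(p)$ is exactly the first-best value against an agent with beliefs $r$ and costs $\hat c$.

**Proposition 1** (Equivalence with risk sharing). *Under Assumptions A–C, $V_\delta(p)\le W_\delta(p)$ for all $\delta$ and $p$, and*

$$\lim_{\delta\to1}\ \sup_{p\in\mathcal P_\kappa}\big(W_\delta(p)-V_\delta(p)\big)=0.$$

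Call a sequence $(\delta_n,p_n)$, with $\delta_n\to1$ and $p_n\in\mathcal P_\kappa$, *regular* if the following limits exist for every $a$:

$$Y_a=\lim p_n(a)\cdot y,\qquad k_a=\lim\hat c_n(a),\qquad\sigma_a=\lim\frac{d_n(a)}{\sqrt{1-\delta_n}}\in[0,\infty].$$

Every such sequence has a regular subsequence. The proof combines two estimates from the Appendix. Observation A.1 shows that any limit of second-best frontiers satisfies a differential inequality. Observation A.2 shows that any solution of that inequality bounds the auxiliary problem.

*Proof.* By (IC) and (4.1), an incentive compatible contract satisfies

$$q(a_t)\cdot X_t-(1-\delta)c(a_t)\le r(a_t)\cdot X_t-(1-\delta)\hat c(a_t).$$

Its continuation utilities therefore satisfy (4.2), which proves $V_\delta\le W_\delta$.

It remains to show that every regular sequence has a subsequence along which the gap vanishes. Let $F_n(U)$ be the supremum of profit over incentive compatible contracts that give the agent exactly $U\in J$. Lotteries make $F_n$ concave. Wages are positive, and a constant wage induces $a_0$, so

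$$p_n(a_0)\cdot y-h(U)\le F_n(U)\le\max_ap_n(a)\cdot y.$$

A concave function that stays bounded below as $U\to-\infty$ is nonincreasing. Hence $V_{\delta_n}(p_n)=F_n(\bar u)$. Along a subsequence, $F_n$ converges locally uniformly to a concave, nonincreasing function $F$ that is bounded above.

If some $\sigma_a=\infty$, Observation A.1 gives $F\equiv\max_aY_a$. Since $W_{\delta_n}(p_n)\le\max_ap_n(a)\cdot y$, the gap vanishes.

Suppose now that all $\sigma_a$ are finite, and define

$$G(\lambda)=\sup_{U\in J}\{F(U)+\lambda U\},\qquad\lambda\ge0.$$

For large $C$, the function $g=C(1+\lambda^{1+\theta/2})$ satisfies $g\ge\Phi_a+\frac12\sigma_a^2\lambda^2g''$. Observation A.2 and the first part of this proof give $F(U)\le g(\lambda)-\lambda U$, so $G\le g$. Being finite, convex and lower semicontinuous, $G$ is continuous. It lies above an affine function, so it is moderate.

Let $\ell=-F'_+$ be minus the right derivative of $F$, and put $\bar\lambda=\sup_J\ell$. The function $\ell$ is nondecreasing, and $\inf_J\ell=0$ because $F$ is bounded above. If $\bar\lambda<\infty$, finiteness of $G$ forces $u_\infty=0$, and $G$ is constant on $[\bar\lambda,\infty)$. Define

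$$D_a(\lambda)=G(\lambda)-\Phi_a(\min\{\lambda,\bar\lambda\}).$$

Since $G(\ell(U))=F(U)+\ell(U)U$, Observation A.1 gives, for almost every $U$,

$$D_a(\ell(U))\ge0\qquad\text{and}\qquad D_a(\ell(U))\,\ell'(U)\ge\tfrac12\sigma_a^2\ell(U)^2.\tag{4.3}$$

We claim that $D_a\ge0$ everywhere. By continuity it is nonnegative at both ends of every interval $[\ell(U-),\ell(U)]$, at $0$, and at $\bar\lambda$ if that is finite. On each such interval $G$ is affine and $\Phi_a$ is convex, so $D_a$ is concave. These intervals cover $(0,\bar\lambda)$, and $D_a$ is constant beyond $\bar\lambda$. This proves the claim.

For $\lambda>0$ we have $G'_+(\lambda)=\sup\{U\in J:\ell(U)\le\lambda\}$. Thus, on $(0,\infty)$, the measure $G''$ is the image of Lebesgue measure on $J$ under $\ell$. For a continuous $\zeta\ge0$ with compact support in $(0,\infty)$, (4.3) yields

$$\tfrac12\sigma_a^2\int\zeta\lambda^2\,G''(d\lambda)=\int_J\zeta(\ell)\,\tfrac12\sigma_a^2\ell^2\,dU\le\int_J\zeta(\ell)D_a(\ell)\,\ell'\,dU\le\int\zeta D_a\,d\lambda.$$

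The last step holds because $U\mapsto\int_0^{\ell(U)}\zeta D_a\,d\lambda$ is nondecreasing, so the integral of its derivative is at most its total increase. We have shown that

$$G\ge\Phi_a(\min\{\lambda,\bar\lambda\})+\tfrac12\sigma_a^2\lambda^2G''\qquad\text{for all }a.\tag{4.4}$$

Apply Observation A.2 to $G$ at $\lambda=\ell(\bar u)$. It gives $\limsup W_{\delta_n}(p_n)\le G(\lambda)-\lambda\bar u=F(\bar u)$, as required. ∎

**Remark 1.** Observable actions are covered by the same arguments, with $I(a)$ replaced by $\mathbf R^S$ and $K(a)$ by $\{q(a)\}$. Then $r=q$, $\hat c=c$, and $d(a)$ is the distance from $p(a)$ to $q(a)$. The inequalities $(q(a)-q(b))\cdot z\ge0$ are lost. In the Appendix they serve only to keep $x+\beta z$ in $I(a)$, which is now automatic.

### 4.3 Efficiency with Fixed Beliefs

**Proposition 2.** *Under Assumptions A–C, fix $p$ and let $\delta\to1$.*

*(1) If $p(a)\notin K(a)$ for some $a$, then $V_\delta(p)\to\max_ap(a)\cdot y$.*

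*(2) If $p(a)\in K(a)$ for every $a$, then, with $h=+\infty$ outside $J$,*

$$V_\delta(p)\to\max_{\alpha\in\Delta(\mathbf A)}\Big\{\sum_a\alpha_a\,p(a)\cdot y-h\Big(\bar u+\sum_a\alpha_a\hat c(a)\Big)\Big\}.\tag{4.5}$$

*(3) The loss $V^{FB}_\delta(p)-V_\delta(p)$ has a strictly positive limit if $p\ne q$ and $p(a)\in K(a)$ for every $a$. Otherwise it tends to zero.*

*Proof.* (1) Here $d(a)>0$, so $\sigma_a=\infty$. Observation A.1 identifies every subsequential limit.

(2) Here $r=p$. Take a contract that is feasible in the auxiliary problem, and let $\alpha$ be its expected discounted action frequencies. Iterating (4.2) and applying Jensen's inequality shows that the expected wage is at least $h(\bar u+\sum_a\alpha_a\hat c(a))$. Conversely, paying this wage in every period, drawing actions from $\alpha$ and promising $U_t=\bar u$ is feasible. So $W_\delta(p)$ equals the right side of (4.5) for every $\delta$, and Proposition 1 applies.

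(3) If $p=q$, then $W_\delta=V_\delta^{FB}$. If $p\ne q$, Remark 1 and the proof of (1) give $V_\delta^{FB}(p)\to\max_ap(a)\cdot y$. This equals the limit in (1). It strictly exceeds the limit in (2), because $h>0$. ∎

When the vectors $q(a)$ span $\mathbf R^S$, each cone has nonempty interior relative to the simplex. Efficiency then fails on an open set of beliefs whose closure contains the common-belief case.

### 4.4 Profits and Wages

Between the two cases of Proposition 2 lies the range in which usable disagreement is of order $\sqrt{1-\delta}$. For a given contract, define the likelihood ratio of the projected beliefs to the principal's beliefs by

$$R_0=1,\qquad R_{t+1}=R_t\,\frac{r_{s_t}(a_t)}{p_{s_t}(a_t)}.$$

**Proposition 3** (Wages follow the usable disagreement). *Under Assumptions A–C, take a regular sequence with all $\sigma_a$ finite. Suppose that $u_\infty=\infty$ or that all $k_a\ge0$.*

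*(1) $V_{\delta_n}(p_n)\to\mathcal L(Y,k,\sigma)$.*

*(2) Let $\lambda_0$ be a minimizer in (3.1). Take any incentive compatible and individually rational contracts whose profits converge to $\mathcal L(Y,k,\sigma)$. For every $\varepsilon>0$, under the principal's beliefs,*

$$(1-\delta_n)\sum_t\delta_n^t\,\Pr\Big(\Big|\log\frac1{u'(w_t)}-\log(\lambda_0R_{t+1})\Big|>\varepsilon\Big)\to0.$$

*Proof.* (1) Take any subsequential limit $F$, and define $G$ as in the proof of Proposition 1. If $u_\infty=\infty$, then $\bar\lambda=\infty$. If $u_\infty=0$ and $k\ge0$, each $\Phi_a$ is nonincreasing. In both cases (4.4) implies $G\ge\Phi_a+\frac12\sigma_a^2\lambda^2G''$.

Let $\varphi$ be the smooth function that Observation A.2 associates with $G$. It satisfies (A.4) and is bounded below. Itô's formula for $e^{-t}\varphi(\lambda Z_t)$ shows that every control has payoff at most $\varphi(\lambda)$. Hence $\mathcal G\le G$. Observation A.2 also applies to $\mathcal G$, by (3.4). Along the subsequence,

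$$F(\bar u)\le\limsup W_{\delta_n}(p_n)\le\mathcal L(Y,k,\sigma)\le\inf_\lambda\{G(\lambda)-\lambda\bar u\}=F(\bar u).$$

(2) Since $0\in I(a_0)$, we have $k_{a_0}\le0$, so $\lambda_0$ exists and is positive. Now let $\varphi$ be associated with $\mathcal G$, and drop the index $n$. Iterating (A.5) along the contract gives, for large $n$,

$$E^P(1-\delta)\sum_t\delta^t\big[y_{s_t}-\lambda_0R_t\hat c(a_t)+u^*(\lambda_0R_{t+1})\big]\le\varphi(\lambda_0).$$

Iterating (4.2) and changing measure gives

$$E^P(1-\delta)\sum_t\delta^t\big[R_{t+1}u(w_t)-R_t\hat c(a_t)\big]\ge\bar u.$$

Put $\Psi(w,\lambda)=u^*(\lambda)-\lambda u(w)+w\ge0$. Subtracting $\lambda_0$ times the second inequality from the first,

$$\text{profit}+E^P(1-\delta)\sum_t\delta^t\,\Psi(w_t,\lambda_0R_{t+1})\le\varphi(\lambda_0)-\lambda_0\bar u.$$

The right side can be taken arbitrarily close to $\mathcal L(Y,k,\sigma)$, so the expectation on the left tends to zero.

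The increments of $\log R_t$ have conditional mean and second moment $O(1-\delta)$, by Observation 4.1. Thus $E^P|\log R_t|\le C(1+(1-\delta)t)$, and $\log R_{t+1}$ is tight under the discounted distribution of dates and histories.

The function $\Psi(\cdot,\lambda)$ is convex and vanishes only where $\lambda u'(w)=1$. It is therefore bounded away from zero when $|\log(\lambda u'(w))|>\varepsilon$ and $\log\lambda$ is bounded. Markov's inequality completes the proof. ∎

In the sense of part (2), state $s$ multiplies the agent's inverse marginal utility by $r_s(a)/p_s(a)$. This factor has variance $d(a)^2$, so usable disagreement measures the long-run power of the contract. Its shape is easy to describe when beliefs are ranked.

**Observation 4.2.** *Let $|\mathbf A|\ge2$ and $d(a)<\sqrt\kappa$. Suppose $q_s(a)/q_s(b)$ is strictly increasing in $s$ for every $b\ne a$.*

*(1) If $q_s(a)/p_s(a)$ is nondecreasing, then $r(a)=q(a)$.*

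*(2) If $q_s(a)/p_s(a)$ is nonincreasing, then $r_s(a)/p_s(a)$ is either constant or non-monotone.*

*Proof.* (1) A nondecreasing vector has nonnegative product with each $q(a)-q(b)$. So $q(a)$ satisfies the first-order conditions for the nearest point.

(2) Suppose $z$ is monotone and not constant. Then the products $(q(a)-q(b))\cdot z$, for $b\ne a$, all have the same strict sign. By Observation 4.1 they are positive, so $z$ is nondecreasing. The equality $(r(a)-q(a))\cdot z=0$ now forces $r(a)=q(a)$. But then $z$ is nonincreasing, a contradiction. ∎

Dumav, Khan and Rigotti (2021, Proposition 3) note that a relatively pessimistic agent may receive a non-monotone wage. For the top action, the long-run wage factor of such an agent must be non-monotone unless it is flat.

### 4.5 Efficiency with Small Disagreement

Fix vectors $\omega(a)$ whose coordinates sum to zero, and let

$$p_\delta(a)=q(a)+\sqrt{1-\delta}\;\omega(a).$$

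The relative entropy between the two models is $O(1-\delta)$ per period. It therefore stays bounded over horizons of order $1/(1-\delta)$. With $\|x\|_a^2=\sum_sx_s^2/q_s(a)$, put

$$Y_a=q(a)\cdot y,\qquad\bar\sigma_a=\|\omega(a)\|_a,\qquad\sigma_a=\min_{\mu\ge0}\Big\|\omega(a)-\sum_b\mu_b\big(q(a)-q(b)\big)\Big\|_a.$$

**Definition 4.** Action $a$ is *aligned* if $\sum_s\omega_s(a)\,q_s(b)/q_s(a)\ge0$ for every $b$.

To first order, the first-best bet pays the agent in proportion to $-\omega_s(a)/q_s(a)$. Alignment says that no deviation raises its expected value. It is also the first-order condition for $\mu=0$ above. Hence $\sigma_a=\bar\sigma_a$ for aligned actions, and $\sigma_a<\bar\sigma_a$ for all others.

**Proposition 4.** *Under Assumptions A–C, as $\delta\to1$,*

$$V_\delta(p_\delta)\to\mathcal L(Y,c,\sigma)\qquad\text{and}\qquad V^{FB}_\delta(p_\delta)\to\mathcal L(Y,c,\bar\sigma).$$

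*The two limits are equal if and only if aligned actions exist and $\mathcal L(Y,c,\bar\sigma)$ is unchanged when controls are restricted to them.*

*Proof.* Scaling the cone gives $d(a)/\sqrt{1-\delta}\to\sigma_a$. Also $r(a)\to q(a)$, so $\hat c\to c\ge0$ by Observation 4.1. The two limits follow from Proposition 3 and Remark 1.

Let $\mathcal G$ and $\bar{\mathcal G}$ correspond to $\sigma$ and $\bar\sigma$. Let $\mathcal G^\circ$ be the value when only aligned actions are used, if there are any. Then $\mathcal G^\circ\le\mathcal G\le\bar{\mathcal G}$, which proves sufficiency.

For necessity, suppose that the limits are equal and some action is not aligned. That action has $\bar\sigma_a>0$. By (3.4), $\bar{\mathcal G}''$ has no atoms, so $\bar{\mathcal G}$ is differentiable on $(0,\infty)$. Let $\lambda_0>0$ minimize $\bar{\mathcal G}(\lambda)-\lambda\bar u$. Equality of the limits implies $\mathcal G(\lambda_0)=\bar{\mathcal G}(\lambda_0)$.

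Take controls whose payoffs under $\sigma$ converge to $\mathcal G(\lambda_0)$. Along this sequence, (3.5) tends to zero. The function $\Gamma$ is continuous, and it is positive for $\lambda,v>0$ because $u^*$ is strictly convex. For each $T$, the variables $\sup_{t\le T+1}|\log Z_t|$ are tight. Restricting the integral in (3.5) to $[T,T+1]$ therefore shows that $v_T\to0$ in probability. So the time spent before $T$ on actions that are not aligned tends to zero in probability.

In particular, an aligned action exists. Substitute it whenever these controls use an action that is not aligned. For each $t$, the change in $\log Z_t$ tends to zero in mean square. By (3.2) and the growth bound on $u^*$, the integrands are uniformly integrable, so the change in payoffs also tends to zero. Hence $\mathcal G^\circ(\lambda_0)=\bar{\mathcal G}(\lambda_0)$.

Any subgradient of $\mathcal G^\circ$ at $\lambda_0$ is then a subgradient of $\bar{\mathcal G}$, and so equals $\bar u$. Thus $\lambda_0$ also minimizes $\mathcal G^\circ(\lambda)-\lambda\bar u$, and the two minima agree. ∎

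**Observation 4.3.** *Suppose $u$ is bounded above and $\mathbf A=\{L,H\}$, with $c(H)>0$ and $Y_H>Y_L$. If $\omega(L)$ and $\omega(H)$ are nonzero, the limits in Proposition 4 are equal if and only if both actions are aligned.*

*Proof.* By Proposition 4, we need only consider the case in which exactly one action $a$ is aligned. Then $\mathcal G^\circ$ satisfies (3.6) with equality, so

$$(\bar{\mathcal G}-\mathcal G^\circ)(\lambda)\ge e^{-t}E\,(\bar{\mathcal G}-\mathcal G^\circ)(\lambda Z_t),$$

where $Z_t$ has full support on $(0,\infty)$. The difference is continuous and nonnegative. If it is positive somewhere, it is positive on all of $(0,\infty)$, and the restriction strictly lowers the value.

If $a=L$, the difference at $0$ is $Y_H-Y_L>0$. If $a=H$, then $\mathcal G^\circ(\lambda)\le Y_H-\lambda c(H)$, while $\bar{\mathcal G}(\lambda)\ge Y_L+\lambda u(w)-w$ for every $w$. Take $u(w)>-c(H)$ and $\lambda$ large. ∎

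**Remark 2.** In this setting, suppose $q_s(H)/q_s(L)$ is strictly increasing. Call the agent optimistic about $a$ if $\omega_s(a)/q_s(a)$ is strictly decreasing, and pessimistic if it is strictly increasing. The sum in Definition 4 is then a covariance of two monotone sequences. Optimism makes $H$ aligned and $L$ not aligned, and pessimism does the reverse. So efficiency holds for an agent who is optimistic about work and pessimistic about shirking. It fails for one who is optimistic about both. In some contingencies the first best has him rest and bet on high output, and he would then work in order to win the bet.

## 5 Conclusions

Does a long relationship remove the cost of moral hazard when the parties disagree? Under our assumptions, the patient principal faces a risk-sharing problem with an agent whose beliefs have been moved toward hers and whose costs have been adjusted. Both changes are computed from the one-period technology, by a quadratic program and a linear program. They determine when efficiency is lost, for fixed and for small disagreement. In the latter case they also determine how wages move.

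The analysis has limits. It describes the patient limit, without a rate of convergence, and it does not solve the general one-period problem. It assumes commitment and excludes utility functions that are bounded below. It also excludes learning. An agent who learns from output can acquire private beliefs by deviating, and whether a similar reduction holds in that case remains open.

## Appendix: Two Estimates

### A.1 What incentive compatible contracts achieve

**Observation A.1.** *Take a regular sequence along which $F_n\to F$ locally uniformly on $J$, and let $\ell=-F'_+$.*

*(1) If some $\sigma_a=\infty$, then $F\equiv\max_aY_a$.*

*(2) Suppose all $\sigma_a$ are finite and $\ell$ is differentiable at $U$. For every $a$, the number $D=F(U)+\ell(U)U-\Phi_a(\ell(U))$ satisfies $D\ge0$ and $D\,\ell'(U)\ge\frac12\sigma_a^2\ell(U)^2$.*

*Proof.* The monotone function $\ell$ is differentiable almost everywhere. Fix such a point $U$, put $\lambda=\ell(U)\ge0$, and take $M>\ell'(U)$. On a small compact neighborhood of $U$, the function

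$$U'\mapsto F(U')+\lambda(U'-U)+\tfrac M2(U'-U)^2$$

has its unique minimum at $U$. Let $U_n$ be a minimizer on this neighborhood when $F$ is replaced by $F_n$. Then $U_n\to U$ and $\lambda_n=\lambda+M(U_n-U)\to\lambda$. For large $n$ and all $\xi$ in a fixed neighborhood of zero,

$$F_n(U_n+\xi)\ge F_n(U_n)-\lambda_n\xi-\tfrac M2\xi^2.\tag{A.1}$$

Fix an action $a$ and a wage $w>0$. We suppress $a$ and $n$ in $p,q,c,d,z$ and $\delta$, and put $\rho=(1-\delta)/\delta$. Let $x$ be a minimizer in (4.1), chosen from the finite set of Observation 4.1. For a stake $\beta\ge0$, define

$$\xi_s=\rho\big(U_n-u(w)+c+x_s-q\cdot x\big)+\beta(z_s-d^2).$$

Each choice of $\beta$ below will satisfy $\beta d\to0$ and keep $\beta^2d^2/\rho$ bounded. In particular $\xi_s\to0$.

Consider the contract that recommends $a$, pays $w$, and continues after state $s$ with an incentive compatible contract worth $U_n+\xi_s$ to the agent. Since $q\cdot z=d^2$, it gives him exactly $U_n$. The vector $X_0/(1-\delta)$ differs from $x+(\beta/\rho)z$ by a constant, so it lies in $I(a)$ by Observation 4.1. The contract is therefore incentive compatible, and

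$$F_n(U_n)\ge(1-\delta)(p\cdot y-w)+\delta\sum_sp_sF_n(U_n+\xi_s).$$

Insert (A.1), and use $p\cdot z=0$ and $\sum_sp_s(z_s-d^2)^2=d^2+d^4$. Rearranging and dividing by $1-\delta$,

$$\begin{aligned}F_n(U_n)\ge{}&p\cdot y-w-\lambda_n\big(U_n-u(w)+c+(p-q)\cdot x\big)\\&+\lambda_n\frac{\beta d^2}{\rho}-\frac M2\,\frac{\beta^2(d^2+d^4)}{\rho}+o(1).\end{aligned}\tag{A.2}$$

(1) Let $\sigma_a=\infty$, and take $\beta=C\rho/d^2$ for a constant $C>0$. Then $\beta^2d^2/\rho\to0$. The second line of (A.2) tends to $\lambda C$, and the other terms are bounded independently of $C$. Since $C$ is arbitrary, $\lambda=0$. This holds at almost every $U$, so $F$ is constant. Now use (A.2) for an arbitrary action $b$, with $\beta=0$. It gives $F\ge Y_b-w$ for all $w>0$. Since $F\le\max_bY_b$, the claim follows.

(2) Take $\beta=\lambda/M$. Here $d\to0$ and $d^2/\rho\to\sigma_a^2$. Also $r(a)-p\to0$, so $c+(p-q)\cdot x\to k_a$. Pass to the limit in (A.2) and take the supremum over $w$. This gives $D\ge\sigma_a^2\lambda^2/(2M)$. Hence $D\ge0$, and letting $M\downarrow\ell'(U)$ gives the second inequality. ∎

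### A.2 What the auxiliary problem cannot exceed

Write $W_n(U)$ for the auxiliary value at $(\delta_n,p_n)$ when the reservation utility is $U$.

**Observation A.2.** *Take a regular sequence with all $\sigma_a$ finite. Let $g$ be convex and moderate, and let $\bar\lambda\in[0,\infty]$. Suppose that, as measures on $(0,\infty)$,*

$$g\ge\Phi_a(\min\{\lambda,\bar\lambda\})+\tfrac12\sigma_a^2\lambda^2g''\qquad\text{for all }a.\tag{A.3}$$

*If $\bar\lambda<\infty$, suppose also that $u_\infty=0$ and that $g$ is constant on $[\bar\lambda,\infty)$. Then*

$$\limsup_nW_n(U)\le g(\lambda)-\lambda U\qquad\text{for all }U\in J\text{ and }\lambda\ge0.$$

*If $\bar\lambda=\infty$, then for each $\varepsilon>0$ there is also a function $\varphi$, bounded below and smooth on $(0,\infty)$, with $|\varphi-g|\le2\varepsilon\psi$ and $|\lambda\varphi'|\le C\psi$. It satisfies (A.4) below, and (A.5) for all large $n$, at every $\lambda>0$.*

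*Proof.* Put $\varphi=g^\eta+\varepsilon\psi$. This function is convex and superlinear. Let $\Lambda=[0,\bar\lambda e^\eta]$, or $\Lambda=[0,\infty)$ if $\bar\lambda=\infty$.

By (3.3), we can choose $\eta$ so small that $|g^\eta-g|\le\varepsilon\psi$, and that the smoothing of $\Phi_a(\min\{\lambda,\bar\lambda\})$ is at least $\Phi_a-\varepsilon\psi/4$ on $\Lambda$. Smoothing (A.3) and using (3.2), we obtain for positive $\lambda\in\Lambda$

$$\varphi\ge\Phi_a+\tfrac12\sigma_a^2\lambda^2\varphi''+\tfrac\varepsilon2\psi\qquad\text{for all }a.\tag{A.4}$$

We claim that for all large $n$, all $a$ and all $\lambda\in\Lambda$,

$$\varphi(\lambda)\ge(1-\delta)(p\cdot y-\lambda\hat c)+\sum_sp_s\big[(1-\delta)u^*(\lambda_s)+\delta\varphi(\lambda_s)\big],\tag{A.5}$$

where $\lambda_s=\lambda r_s/p_s$, and $a$ and $n$ are again suppressed.

At $\lambda=0$ this reads $g(0)+\varepsilon\ge p\cdot y$. It holds for large $n$, because (A.3) and convexity give $g(0)\ge Y_a$. For $\lambda>0$, rewrite it as

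$$\varphi(\lambda)\ge p\cdot y-\lambda\hat c+\sum_sp_su^*(\lambda_s)+\frac1\rho\sum_sp_s\big[\varphi(\lambda_s)-\varphi(\lambda)\big].$$

Since $d\to0$, Observation 4.1 gives $\lambda_s=\lambda(1+z_s)$ for large $n$. By (3.3), the first three terms equal $\Phi_a(\lambda)+o(1)\psi(\lambda)$, uniformly in $\lambda$. By Taylor's theorem, $p\cdot z=0$ and the derivative bounds for smoothed functions, the last term equals

$$\frac{d^2}{2\rho}\lambda^2\varphi''(\lambda)+O\Big(\frac{d^3}{\rho}\Big)\psi(\lambda)=\tfrac12\sigma_a^2\lambda^2\varphi''(\lambda)+o(1)\psi(\lambda),$$

also uniformly. The slack in (A.4) absorbs these errors, which proves (A.5).

Define $f(U)=\min_{\lambda\ge0}\{\varphi(\lambda)-\lambda U\}$. It is finite, concave and nonincreasing on $\mathbf R$. For $U\in J$ the minimizer lies in $\Lambda$, because outside $\Lambda$ we have $\varphi'=\varepsilon\psi'>0=u_\infty>U$.

Take a contract and promises that are feasible in the auxiliary problem. At a given history, let $\lambda$ attain $f(U_t)$. For each lottery outcome and each state,

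$$u^*(\lambda_s)\ge\lambda_su(w_t)-w_t\qquad\text{and}\qquad\varphi(\lambda_s)\ge f(U_{t+1})+\lambda_sU_{t+1}.$$

Substitute these bounds in (A.5), average over the lottery, and use $p_s\lambda_s=\lambda r_s$. By (4.2), the terms that contain $\lambda$ add up to at least $\lambda U_t$. Hence, conditionally on the history,

$$f(U_t)\ge E^P\big[(1-\delta)(y_{s_t}-w_t)+\delta f(U_{t+1})\big].$$

Promises are bounded, so iteration shows that profit is at most $f(U_0)\le f(U)$. Thus $W_n(U)\le\varphi(\lambda)-\lambda U$ for all large $n$ and all $\lambda\ge0$. Letting $\varepsilon\to0$ completes the proof. ∎
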